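# Safe, Passive Recovery of Mechanical Systems After Human Pushes: A Necessary and Sufficient Condition for Continuous Controllers of Finite Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Energy-based barrier control keeps a robot in a safe set and makes it passive outside that set, but the robot can stall after a human pushes it out. We determine exactly when controller memory can prevent this. We consider damped mechanical systems, holonomic or completely nonholonomic, that are actuated in every admissible direction, and compact operating regions with smooth boundary. We ask for a locally Lipschitz controller with finitely many states that is safe, yields to every push, and recovers uniformly over compact families of pushes. Such a controller exists if and only if the homotopy fiber of the inclusion of the operating region into the configuration space is homotopy equivalent to a finite-dimensional complex. Whenever one exists, a passive one exists. The general construction assumes no torque limits. For manipulators with unlimited revolute and prismatic joints, we give a closed-form solution for every such region, with bounded restoring torque and one state per joint. This order is minimal when there are at least two joints and the region encloses an obstacle.

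## I. Introduction

A person who shares a workspace with a compliant robot can always drag it out of its operating region. A safety controller therefore has three jobs. It must hold the undisturbed robot in the region, give way passively when pushed, and bring the robot back afterwards.

Shaw Cortez, Verginis, and Dimarogonas [1] posed this problem and addressed it with the energy-based barrier function of [2]. Related work on barriers, energy, and passivity is found in [3], [4]. The control law of [1] is safe, admits a nominal controller, and is passive outside the safe set. Its recovery guarantee requires that the gradient of the constraint function not vanish outside the safe set. This fails on compact configuration spaces and for regions that enclose an obstacle. It can also fail at kinematic singularities. A wheeled robot stalls even where the gradient is nonzero, if that gradient points sideways.

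Some of these failures are unavoidable for continuous memoryless feedback, which is subject to topological obstructions [5]–[7]. The usual responses are to accept almost global convergence [8], to allow jumps in the controller [9], or, for nonholonomic systems, to use time-varying feedback [10]. The closest work to ours is that of Belabbas and Ko [11]. They derive necessary conditions for global stabilization by dynamic feedback on fiber bundles, including an obstruction from the homology of the loop space. These results do not characterize the regions to which a robot can recover, or say whether passivity is a further obstacle.

In this paper we answer both questions for locally Lipschitz controllers and uniform recovery. A robot starts in its safe set, so every state outside that set is reached through a push that the controller has observed. We show that finitely many controller states suffice exactly when the space of such histories is finite-dimensional up to homotopy (Theorem 4). The necessity holds for active and time-varying controllers. The sufficiency is achieved by the law of [1] itself, applied to a constraint function extended to the controller states. Hence neither passivity nor completely nonholonomic constraints affect solvability.

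The construction adapts several known ideas: replacing a fibration by a finite-dimensional model [12], engulfing after multiplication by a Euclidean space [13], [14], building complete connections from disjoint tubes [15], and transverse functions [16]. We prove the versions that we need. The closed-form design uses a proxy point, as in haptic rendering [17].

*Notation:* $\mathbb T^\ell$ is the $\ell$-torus, and $H_i$ is homology with $\mathbb Z_2$ coefficients. Every manifold carries an auxiliary Riemannian metric. For a space $Z$ mapped to $\mathcal M$, $Z|_B$ is its part over $B\subset\mathcal M$. A *fiber equivalence* is a homotopy equivalence whose maps and homotopies preserve the point of $\mathcal M$. A space has *finite homotopy dimension* if it is homotopy equivalent to a finite-dimensional CW complex, possibly with infinitely many cells. Trajectories approach a compact set *uniformly* if each neighborhood of the set contains all of them after a common time.

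## II. Preliminaries

### A. System Dynamics

Let $\mathcal M$ be a connected smooth $n$-manifold without boundary, and let $D\subset T\mathcal M$ be a smooth subbundle of admissible velocities. With $v\in D_q$ written in a local frame of $D$, the system is

$$
\dot q=v,\qquad M(q)\dot v+C(q,v)v+F(q)v+g(q)=u+\mu . \tag{1}
$$

The coefficients are smooth. The control $u$ and the human force $\mu$ are arbitrary covectors on $D_q$. We assume the following.

**Property 1.** $M$ is symmetric positive definite, and $v^TFv>0$ for $v\ne0$.

**Property 2.** Along (1), $\frac{d}{dt}\big(\frac12v^TMv\big)=v^T(u+\mu-g-Fv)$.

**Property 3.** For some integer $s_0$, the Lie brackets of length at most $s_0$ of sections of $D$ span $T\mathcal M$ at every point.

Property 2 is the usual skew-symmetry property. Property 3 is what we mean by "holonomic or completely nonholonomic". The setting of [1] is $\mathcal M=\mathbb R^n$ and $D=T\mathcal M$. We write $\nabla_q$ for the differential in $q$ restricted to $D$.

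### B. Problem Formulation

Let $c:\mathcal M\to\mathbb R$ be smooth with regular value $0$, and suppose that the operating region $\mathcal Q=\{c\ge0\}$ is nonempty and compact. It need not be connected. For $k_h>0$, define

$$
h(q,v)=k_hc(q)-\tfrac12v^TM(q)v,\qquad \mathcal C=\{h\ge0\}. \tag{2}
$$

A prescribed speed limit holds on $\mathcal C$ when $k_h$ is small [1, Lemma 1]. After modifying $c$ away from $\mathcal Q$, which does not change $\mathcal C$, we fix $\delta>0$ such that

$$
\{c\ge-3\delta\}\text{ is compact},\qquad dc\ne0\text{ on }\{-3\delta\le c\le0\}. \tag{3}
$$

A *controller of order $m$* is a system

$$
\dot z=f(t,q,v,z),\qquad u=u(t,q,v,z),\qquad z(0)=0. \tag{4}
$$

It is defined for $(q,z)$ in an open set $\mathcal X\subset\mathcal M\times\mathbb R^m$ containing $\mathcal Q\times\{0\}$. The maps $f$ and $u$ are continuous, and locally Lipschitz in $(q,v,z)$.

A *push* is a $C^2$ curve $\gamma:[0,\tau]\to\mathcal M$ tangent to $D$ with $(\gamma(0),\dot\gamma(0))\in\mathcal C$.

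**Problem 1.** Given a locally Lipschitz nominal law $u_{nom}(t,q,v)$ and $\varepsilon>0$, find a controller with the following properties.

1. *Safety.* If $\mu\equiv0$ and $(q(0),v(0))\in\mathcal C$, then $(q(t),v(t))\in\mathcal C$ for all $t\ge0$.
2. *Compliance.* For every push, (4) driven by $(\gamma,\dot\gamma)$ has a solution on all of $[0,\tau]$.
3. *Recovery.* If a push is followed until a time $s\in[0,\tau]$ and $\mu=0$ afterwards, then the solution exists for all $t\ge s$ and $(q,v)$ approaches $\mathcal C$. The approach is uniform in $s$ and over every $C^1$-compact set of pushes on $[0,\tau]$.
4. *Nominal operation.* Until $q$ first leaves $\mathcal Q$, $u=u_{nom}$ whenever $h\ge\varepsilon$.
5. *Passivity.* Some continuous $S(q,v,z)\ge0$ satisfies $\dot S\le v^T\mu$ whenever $(q,v)\notin\mathcal C$.

Under compliance, every push is realized by the finite force $\mu$ obtained from (1). This excludes infinitely stiff walls, which would make recovery an empty requirement. Controllers with jumps are outside the class (4).

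## III. Proposed Solution

### A. Background

Let $\phi_\varepsilon:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[\varepsilon,\infty)$. The law of [1] is the order-zero controller

$$
u=(1-\phi_\varepsilon(h))(g+k_h\nabla_qc)+\phi_\varepsilon(h)u_{nom}. \tag{5}
$$

Every $q\notin\mathcal Q$ with $\nabla_qc=0$ is a rest point of this closed loop.

To describe what a controller must remember, let $\mathcal P$ be the space of continuous paths $[0,1]\to\mathcal M$ that start in $\mathcal Q$. The endpoint map $\mathcal P\to\mathcal M$ is a fibration, and $\mathcal P$ deformation retracts onto the constant paths in $\mathcal Q$ [19, Sec. 4.3].

**Definition 1.** Fix $q_*\in\mathcal M$. The *history space* $\mathcal H$ is the space of continuous paths from $\mathcal Q$ to $q_*$.

This is the homotopy fiber of $\mathcal Q\hookrightarrow\mathcal M$. Its homotopy type does not depend on $q_*$ and is that of a countable CW complex [18].

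We use a standard covering fact twice. Every open cover of an $n$-manifold has a locally finite refinement by relatively compact open sets that splits into $n+1$ families, each consisting of pairwise disjoint sets.

The nonholonomic constraints are handled by a global, relative form of the transverse functions of Morin and Samson [16].

**Lemma 1.** *Let $\mathcal N$ be a manifold, let $E\subset T\mathcal N$ have Property 3, let $A\subset\mathcal N$ be closed, and let $\eta>0$. For some $\ell$ there is a smooth family of diffeomorphisms $\psi_\theta$ of $\mathcal N$, $\theta\in\mathbb T^\ell$, such that:*

- *each $\psi_\theta$ moves points by less than $\eta$ and agrees with the identity to first order on $A$;*
- *for all $x\notin A$ and all $\theta$, the differential of $(x,\theta)\mapsto\psi_\theta(x)$ maps $E_x\oplus T_\theta\mathbb T^\ell$ onto the tangent space of $\mathcal N$.*

*Proof.* Associate with a family $\psi$ the vector fields $V_i^\psi=(d\psi_\theta)^{-1}\partial_{\theta_i}\psi_\theta$. We need these fields and $E$ to span $T\mathcal N$ outside $A$. The fields of a composite family $\psi_\theta\circ\varphi_\vartheta$ are $V^\varphi$ and $\varphi_\vartheta^*V^\psi$.

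Choose global sections $X_1,\dots,X_r$ spanning $E$. Extend them to a list $X_1,\dots,X_{r+p}$ that spans $T\mathcal N$, each new entry being a bracket of two earlier ones.

*Local construction.* Let $K$ be compact, and let $\chi$ be a compactly supported cutoff equal to $1$ near $K$. By downward induction on $j$, we construct a family $\psi$ supported in $\operatorname{supp}\chi$ such that $X_1,\dots,X_j$ and $V^\psi$ span at every point of $K$. For $j=r+p$, take the identity.

Suppose $\psi$ works for some $j>r$, and write $X_j=[X_a,X_b]$ with $a,b<j$. Put $Z=\chi(\cos\vartheta\,X_a+\sin\vartheta\,X_b)$ and $\varphi_\vartheta=\exp(\epsilon Z)$. On $K$, variation of constants gives

$$
V^\varphi=\int_0^\epsilon(\exp tZ)^*\partial_\vartheta Z\,dt
=\epsilon\,\partial_\vartheta Z+\tfrac12\epsilon^2X_j+O(\epsilon^3).
$$

The span of $X_1,\dots,X_{j-1}$ and the fields of $\psi\circ\varphi$ therefore contains $X_j+O(\epsilon)$ and $V^\psi+O(\epsilon)$. By compactness, it is the whole tangent space for small $\epsilon$. At $j=r$ we obtain a family with $p$ angles that works on $K$. It can be taken arbitrarily $C^\infty$-close to the identity.

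*Global construction.* Cover $\mathcal N\setminus A$ by compact sets $K_{i,\nu}\subset O_{i,\nu}$, where $0\le i\le\dim\mathcal N$ and the $O_{i,\nu}$ are given by the covering fact for $\mathcal N\setminus A$. For fixed $i$, local families supported in the disjoint sets $O_{i,\nu}$ can share their angles. They combine into one family $\psi^i$.

Choose these families in the order $i=0,1,\dots$, and set $\psi=\psi^0\circ\psi^1\circ\cdots$. Composing on the right with $\psi^i$ produces spanning on each $K_{i,\nu}$. It preserves spanning on the earlier compact sets if its local families are small enough, because each $O_{i,\nu}$ meets only finitely many of those sets.

Take the $\nu$th local family also within $2^{-\nu}$ of the identity in $C^\nu$. Then $\psi^i$ is smooth across $A$ and agrees with the identity there to all orders. It is bijective with invertible differential, hence a diffeomorphism. Smallness also gives the bound $\eta$. ∎

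### B. The Memory Required for Recovery

We first show that pushes represent all histories up to homotopy. Results of this kind for horizontal paths are classical [20].

**Lemma 2.** *Every continuous map $a:K\to\mathcal H$ from a finite complex is homotopic to a $C^2$-continuous family of pushes $\gamma_x:[0,1]\to\mathcal M$, $x\in K$, that start and end at rest.*

*Proof.* Slide the starting points along the gradient of $c$, and replace the paths by broken geodesics that stop at their corners. We may then assume that the paths $a_x$ are smooth, depend continuously on $x$ in $C^\infty$, start in the interior of $\mathcal Q$, and are constant near both ends.

Apply Lemma 1 to $(\mathcal M,D)$ with $A=\emptyset$. Let $(R_D,R_\theta)$ be a smooth right inverse of the surjection in that lemma. With $y=\psi_0\circ a_x$, solve

$$
\dot\theta=R_\theta\big(\psi_\theta^{-1}(y),\theta\big)\dot y,\qquad\theta(1)=0 .
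$$

The solution exists on $[0,1]$ because the torus is compact. The curve $\gamma_x=\psi_\theta^{-1}(y)$ has velocity $R_D\dot y\in D$. It is at rest near both ends, ends at $q_*$, and stays within $2\eta$ of $a_x$. For small $\eta$, short geodesics join $\gamma_x$ to $a_x$ by a homotopy in $\mathcal H$. ∎

**Theorem 1.** *Suppose that a controller of order $m$ satisfies items 1–3 of Problem 1. Then every continuous map from a finite complex to $\mathcal H$ factors, up to homotopy, through an open subset of $\mathbb R^m$. Consequently $H_i(\mathcal H)=0$ for $i\ge\max\{m,1\}$, and $\mathcal H$ has finite homotopy dimension.*

*Proof.* Let $\mathcal Q_\delta=\{c>-\delta\}$, and let $\mathcal H_\delta$ be the space of paths from $\mathcal Q_\delta$ to $q_*$. By (3), $\mathcal Q_\delta$ deformation retracts onto $\mathcal Q$. Hence $\mathcal H\hookrightarrow\mathcal H_\delta$ is a homotopy equivalence.

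Represent $a:K\to\mathcal H$ by pushes $\gamma_x$ as in Lemma 2. By compliance, the controller state $z_x(s)$ along $\gamma_x$ exists and is continuous in $(x,s)$. Let $q_{x,s}(t)$, $t\ge s$, be the motion after release at time $s$. Recovery gives a time $T>1$ with $q_{x,s}(T)\in\mathcal Q_\delta$ for all $x$ and $s$.

Define $a_s(x)\in\mathcal H_\delta$ by following $q_{x,s}$ backwards from time $T$ to time $s$, then following $\gamma_x$ from $s$ to $1$, and rescaling time linearly. This is continuous in $(x,s)$. At $s=0$, safety keeps the first piece in $\mathcal Q$. That piece can be retracted, so $a_0\simeq a$.

At $s=1$, the path depends on $x$ only through $z_x(1)$. Let $O\subset\mathbb R^m$ be the set of $z$ for which the unforced solution from $(q_*,0,z)$ at time $1$ exists until $T$ and ends over $\mathcal Q_\delta$. The set $O$ is open, and reversing this motion defines a continuous map $r:O\to\mathcal H_\delta$. Since $a_1(x)=r(z_x(1))$, we have the required factorization.

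Every homology class is carried by a finite complex, and $H_i(O)=0$ for $i\ge\max\{m,1\}$. This proves the second claim.

For the last claim, replace $\mathcal H$ by a countable complex. By the factorization and compactness, we can inductively exhaust it by finite subcomplexes $K_i$ such that each inclusion $K_i\to K_{i+1}$ is homotopic to a composite $K_i\to L_i\to K_{i+1}$. Here $L_i$ is a compact polyhedron in $\mathbb R^m$. The homotopy type of a mapping telescope is unchanged by homotopies of its maps and by composing consecutive maps [19, proof of Prop. A.11]. Thus $\mathcal H$ is equivalent to the telescope of $L_1\to L_2\to\cdots$. With the maps made cellular, this is a complex of dimension at most $m+1$. ∎

**Remark 1.** Recovery has an unavoidable cost. Take $q_*\in\mathcal Q$, and suppose that the robot stays in $\mathcal Q$ whenever it is released at rest at $q_*$. Then every $a_1$ above contracts to the constant path, so $\mathcal H$ is contractible. Hence, unless $\mathcal Q\hookrightarrow\mathcal M$ is a homotopy equivalence, every controller satisfying items 1–3 must sometimes leave $\mathcal Q$ again to unwind a push.

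### C. Extended Energy-Based Barrier Functions

For the converse, we extend $c$ to the controller states so that its critical points outside the region disappear. Some components of $z$ may be angles. They are implemented in (4) as real states that enter periodically, and compactness is understood modulo $2\pi$.

**Definition 2.** An *extension* of $c$ consists of a domain $\mathcal X$ as in (4), a function $\hat c$ on $\mathcal X$, linear maps $\Gamma(q,z):D_q\to\mathbb R^m$, and a gain $\beta(q,z)>0$, all smooth, with the following properties.

- **(E1)** $\hat c\le c$ on $\{\hat c\ge0\}$. For $q\in\mathcal Q$, we have $\hat c(q,0)=c(q)$, $\nabla_z\hat c(q,0)=0$, and $\Gamma(q,0)=0$.
- **(E2)** The superlevel sets of $\hat c$ are compact, and $(\nabla_q\hat c,\nabla_z\hat c)\ne0$ wherever $\hat c<0$.
- **(E3)** Along every push, the following equation has a solution on all of $[0,\tau]$:

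$$
\dot z=\Gamma(q,z)v+\beta(q,z)\nabla_z\hat c(q,z),\qquad z(0)=0. \tag{6}
$$

The domain $\mathcal X$ comes from a finite-dimensional model of the path space.

**Lemma 3.** *Suppose that $\mathcal H$ has finite homotopy dimension. Then $\mathcal H$ is homotopy equivalent to an open set $U\subset\mathbb R^d$, and $\mathcal P$ is fiber equivalent to an open set $Y\subset\mathcal M\times\mathbb R^k$, for some $d$ and $k$.*

*Proof.* The telescope argument above, applied with finite polyhedra of bounded dimension, replaces $\mathcal H$ by a countable, locally finite, finite-dimensional polyhedron. Embed it as a closed polyhedron in $\mathbb R^d$, and let $U$ be an open regular neighborhood.

We use two standard facts about metrizable spaces over a base.

- **(F1)** A fiber-preserving map that is a fiber equivalence over each set of an open cover is a fiber equivalence [21, Thm. 3.3].
- **(F2)** Let $Z_1,Z_2$ be open in their union. If $Z_1\cap Z_2\hookrightarrow Z_2$ is a fiber equivalence, then so is $Z_1\hookrightarrow Z_1\cup Z_2$.

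For (F2), a partition of unity identifies the union, up to fiber equivalence, with the double mapping cylinder. The mapping cylinder of a fiber equivalence deformation retracts fiberwise onto its source.

Call an open set $B\subset\mathcal M$ *good* if $\mathcal P|_B$ is fiber equivalent to an open subset of some $B\times\mathbb R^k$. A fibration over a ball is trivial up to fiber equivalence. Hence a disjoint union $B$ of open subsets of coordinate balls is good, with model $B\times U$. Since $n+1$ such sets cover $\mathcal M$, it suffices to show that the union of two good sets is good.

Let $b_i:\mathcal P|_{B_i}\to Y_i\subset B_i\times\mathbb R^{k_i}$, $i=1,2$, be fiber equivalences. Over $B_{12}=B_1\cap B_2$, choose a fiber equivalence $f:Y_1\to Y_2$ with $fb_1\simeq b_2$. Put

$$
G=\{(q,y_1,y_2):\ (q,y_1)\in Y_1|_{B_{12}},\ \|y_2-f_q(y_1)\|<\eta(q,y_1)\},
$$

where $\eta>0$ is continuous and small enough that $(q,y_2)\in Y_2$ on $G$. Both projections $G\to Y_i|_{B_{12}}$ are fiber equivalences. In coordinates $(q,y_1,y_2,t)$, define the open sets

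$$
Y_1'=\{(q,y_1)\in Y_1,\ t<-1\},\qquad Y_2'=\{(q,y_2)\in Y_2,\ t>1\},
$$

and let $Y=Y_1'\cup(G\times\mathbb R)\cup Y_2'$.

By (F2), both inclusions in $Y_1'\subset Y_1'\cup(G\times\mathbb R)\subset Y|_{B_1}$ are fiber equivalences. The same holds with the indices exchanged. Therefore

$$
\iota_1(q,y_1)=(q,y_1,0,-2),\qquad \iota_2(q,y_2)=(q,0,y_2,2)
$$

are fiber equivalences $Y_i\to Y|_{B_i}$.

Over $B_{12}$ we have $\iota_1\simeq\iota_2f$: move $y_2$ to $f_q(y_1)$, then $t$ to $2$, then $y_1$ to $0$. So there is a fiber homotopy $R_s$ from $\iota_1b_1$ to $\iota_2b_2$ over $B_{12}$. Choose a continuous $\lambda:B_1\cup B_2\to[0,1]$ equal to $0$ near $B_1\setminus B_2$ and to $1$ near $B_2\setminus B_1$. Then $R_{\lambda(q)}$ extends to a map $\mathcal P|_{B_1\cup B_2}\to Y$. Over each $B_i$, this map is fiber homotopic to $\iota_ib_i$. By (F1), it is a fiber equivalence. ∎

Additional controller states allow homotopies to be realized by diffeomorphisms.

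**Lemma 4.** *Let $Y\subset\mathcal M\times\mathbb R^k$ be open, and let $R_t:Y\to Y$ be a smooth homotopy with $R_0=\mathrm{id}$. Let $j:Y\to\mathbb R^N$ be smooth, with every $(R_t,j)$ an injective immersion. Let $K\subset Y\times\mathbb R^N$ be compact with projection $K_Y$, and let $O$ be an open set containing $(R_1,j)(K_Y)$. Then some diffeomorphism $\Phi$ of $Y\times\mathbb R^N$ maps $K$ into $O$. Moreover:*

*(i) if $R_t$ preserves $q$, then $\Phi$ can be chosen to preserve $q$;*

*(ii) if $R_t=\mathrm{id}$ and $j=0$ on a neighborhood of a compact set $A$, then $\Phi$ can be chosen to be the identity near $A\times\{0\}$.*

*Proof.* Move $(y,0)$ first along $(y,tj(y))$ and then along $(R_t(y),j(y))$. Near $K_Y$, these are isotopies of embeddings. Their velocities extend to compactly supported time-dependent vector fields [22, Ch. 8]. The resulting flow maps $K_Y\times\{0\}$, and hence a neighborhood of it, into $O$. Precompose with a radial diffeomorphism of $\mathbb R^N$, equal to the identity near $0$, that shrinks $K$ into this neighborhood.

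In case (i), choose the vector fields with zero $q$-component. In case (ii), injectivity shows that the tracks of the moving points of $K_Y$ lie in a compact set disjoint from $A\times\{0\}$. The fields can therefore be cut off near $A\times\{0\}$. ∎

**Theorem 2.** *If $\mathcal H$ has finite homotopy dimension, then $c$ has an extension.*

*Proof.* **Step 1: the domain.** Take $U$ and $Y$ from Lemma 3. Constant paths give a continuous section $\mathcal Q\to Y$ that is a homotopy equivalence. Approximate it by the graph of a smooth map $\mathcal M\to\mathbb R^k$, and subtract that map from the fiber coordinate. We may then assume that $A=\mathcal Q\times\{0\}$ lies in $Y$ and that $A\hookrightarrow Y$ is a homotopy equivalence.

Let $\mathcal X_0=Y\times\mathbb R^N$ with $N\ge\max\{d+k,\,2(n+k)+2\}$. Write its points as $(q,\xi)$, and identify $Y$ with $Y\times\{0\}$.

**Step 2: removing critical points.** Let $\alpha$ be smooth, with $\alpha=0$ on $[0,\infty)$ and $\alpha'<0$ on $(-\infty,0)$. Put

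$$
W(q,\xi)=\alpha(c(q))+\|\xi\|^2,\qquad T_r=\{W\le r\}.
$$

By (3), there is $r_0\in(0,\alpha(-3\delta)]$ such that $T_{r_0}$ is a compact subset of $\mathcal X_0$ and $dW\ne0$ on $T_{r_0}\setminus A$.

*Claim.* For $0<r<r'<r_0$ and compact $K\subset\mathcal X_0$, some diffeomorphism of $\mathcal X_0$ fixes $T_r$ pointwise and maps $K$ into $T_{r'}$.

We may assume $K\supset T_{r'}$. The smooth domain $Y\cap T_{r'/4}$ deformation retracts onto $A$. Its inclusion into $Y$ is thus a homotopy equivalence, so it is a strong deformation retract of $Y$. Smoothing this retraction gives a homotopy $R_t$ with $R_0=\mathrm{id}$, $R_t=\mathrm{id}$ on $Y\cap T_{r'/8}$, and $W\circ R_1<r'/2$.

Let $e:Y\to\mathbb R^{N-1}$ be a bounded embedding, and put $j=\chi\cdot(1,e)$. Here $\chi\ge0$ is smooth, vanishes exactly on $Y\cap T_{r'/16}$, and is small enough that $\|j\|^2<r'/2$. Each $(R_t,j)$ is an injective immersion. Indeed, $j$ determines the point smoothly where $\chi>0$, and $R_t$ is the identity near $\{\chi=0\}$.

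Lemma 4(ii) gives $\Phi$ with $\Phi(K)\subset T_{r'}$ and $\Phi=\mathrm{id}$ on some $T_{r''}$, $r''>0$. A cut-off gradient flow of $-W$ gives a diffeomorphism $\Lambda$, supported in $T_{r'}$, with $\Lambda(T_r)\subset T_{r''}$. Since $\Lambda$ preserves $K$ and $T_{r'}$, the map $\Lambda^{-1}\Phi\Lambda$ proves the claim.

Now choose $0<r_1<r_2<\cdots$ tending to $r_0$, and a compact exhaustion $K_i$ of $\mathcal X_0$ with $K_1=T_{r_1}$. Set $\Psi_1=\mathrm{id}$ and $\Psi_{i+1}=\Phi_i\Psi_i$, where $\Phi_i$ fixes $T_{r_i}$ pointwise and maps $\Psi_i(K_{i+1})$ into $T_{r_{i+1}}$. All later maps agree with $\Psi_i$ on $\Psi_i^{-1}(T_{r_i})\supset K_i$. The limit is therefore a diffeomorphism

$$
\Psi:\mathcal X_0\to\{W<r_0\},\qquad\Psi=\mathrm{id}\text{ on }T_{r_1}.
$$

Let $\zeta:[0,r_0)\to[0,\infty)$ be smooth, nondecreasing, zero on $[0,r_1]$, and unbounded. For $\kappa>\max c/r_1$, define

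$$
c_1=\big(c-\kappa\|\xi\|^2-\zeta(W)\big)\circ\Psi .
$$

Its superlevel sets are compact. A critical point of the function in parentheses satisfies $(\kappa+\zeta')\xi=0$ and $(1-\zeta'\alpha')\,dc=0$. Both scalar factors are positive, so $\xi=0$ and $dc=0$. By (3), the critical value is positive. Thus $dc_1\ne0$ on $\{c_1\le0\}$.

The set $A_1=\{c_1\ge0\}$ equals $\{c\ge\kappa\|\xi\|^2\}$. It lies in the interior of $T_{r_1}$, where $c_1=c-\kappa\|\xi\|^2$.

**Step 3: the nonholonomic constraints.** Apply Lemma 1 on $\mathcal X_0$ with $E=D\oplus\mathbb R^{k+N}$ and the closed set $A_1$. Set

$$
\mathcal X=\mathcal X_0\times\mathbb T^\ell,\qquad z=(\xi,\theta),\qquad \hat c(q,\xi,\theta)=c_1(\psi_\theta(q,\xi)).
$$

The superlevel sets of $\hat c$ are compact, and $\{\hat c\ge0\}=A_1\times\mathbb T^\ell$. On this set, $\hat c$ agrees with $c-\kappa\|\xi\|^2$ to first order. Outside it, $dc_1\ne0$ and the surjectivity in Lemma 1 show that $d\hat c$ does not vanish on $E\oplus T\mathbb T^\ell$. This proves (E2), and also (E1) apart from its condition on $\Gamma$.

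**Step 4: walls.** Let $\Delta$ be a compact subset of an open coordinate ball $B$, and let $K\subset\mathcal X_0|_\Delta$ be compact. We construct a smooth function $\rho$ on an open subset of $\mathcal X_0$ such that

$$
\rho<1\text{ on }K,\qquad\{\rho\le2\}|_\Delta\text{ is compact},\qquad\nabla_\xi\rho\ne0\text{ on }\{1\le\rho\le2\}. \tag{7}
$$

The space $Y|_B$ is fiber equivalent to $B\times U$. After smoothing, there are fiber-preserving maps $a:B\times U\to Y|_B$ and $b:Y|_B\to B\times U$, and a fiber homotopy $R_t$ from the identity to $ab$. Write $\xi=(y,x,w)\in\mathbb R^k\times\mathbb R^d\times\mathbb R^{N-d}$, and put $j(q,y)=(b_q(y),y,0)$. Each $(R_t,j)$ is an injective immersion.

Choose a smooth function $\rho_*$ on $U\times\mathbb R^{N-d}$ with compact sublevel sets. By Sard's theorem and an increasing affine rescaling, we may assume that $\rho_*<1$ on $j(K_Y)$ and that $[1,2]$ consists of regular values. Define

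$$
\rho_0(q,y,x,w)=\rho_*(x,w)+L\|y-a_q(x)\|^2 .
$$

For large $L$, the set $\{\rho_0\le2\}|_\Delta$ is a compact subset of $\mathcal X_0$. If $\nabla_\xi\rho_0=0$, then $y=a_q(x)$ and $d\rho_*=0$, so $\rho_0\notin[1,2]$. Also $\rho_0<1$ on $(R_1,j)(K_Y)$. Lemma 4(i) gives a diffeomorphism $\Phi$ of $\mathcal X_0|_B$ that preserves $q$ and maps $K$ into $\{\rho_0<1\}$. Then $\rho=\rho_0\circ\Phi$ satisfies (7).

**Step 5: compliance.** We interleave these walls as in [15]. Choose sets $\Delta_1,\Delta_2,\dots$ as in Step 4 whose interiors cover $\mathcal M$, with each set repeated infinitely often. Inductively choose a compact exhaustion $L_i$ of $\mathcal X_0$, with $L_1\supset T_{r_1}$, and functions $\rho_i$ satisfying (7) for $\Delta_i$ and $K=L_i|_{\Delta_i}$. Take $L_{i+1}$ to contain $\{\rho_i\le2\}|_{\Delta_i}$ in its interior.

The walls $\Sigma_i=\{1\le\rho_i\le2\}|_{\Delta_i}$ are compact, disjoint, and locally finite, and they miss $L_1$. A partition of unity therefore gives a smooth $\Gamma$, with zero $\theta$-component, such that $\Gamma=0$ on $L_1$ and

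$$
\Gamma v=-\frac{(\nabla_q\rho_i)^Tv}{\|\nabla_\xi\rho_i\|^2}\,\nabla_\xi\rho_i\quad\text{on }\Sigma_i .
$$

This completes (E1). Choose a smooth $\beta>0$ with $\beta\,|(\nabla_\xi\rho_i)^T\nabla_\xi\hat c|\le1$ on each $\Sigma_i\times\mathbb T^\ell$. Along (6), we then have $|\dot\rho_i|\le1$ on $\Sigma_i$, whatever the velocity $v$.

Suppose that the solution driven by a push ceases to exist at $t_*\le\tau$. It then leaves every compact subset of $\mathcal X_0$. Choose $t_0<t_*$ with $t_*-t_0<1$, and $i$ such that $\gamma([t_0,t_*])\subset\Delta_i$ and $(q,\xi)(t_0)\in L_i$. Before $t_*$, the value of $\rho_i$ must rise from below $1$ to $2$. This takes at least one unit of time, a contradiction. Hence (E3) holds. ∎

### D. Control Design

Given an extension, define

$$
\hat h=k_h\hat c-\tfrac12v^TMv,\qquad u_s=g+k_h\big(\nabla_q\hat c+\Gamma^T\nabla_z\hat c\big).
$$

The proposed controller is (6) together with

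$$
u=(1-\phi_\varepsilon(\hat h))\,u_s+\phi_\varepsilon(\hat h)\,u_{nom}. \tag{8}
$$

The term $\Gamma v$ in (6) records the push. The term $\Gamma^T\nabla_z\hat c$ is the matching reaction force, which prevents the recording from creating energy.

**Theorem 3.** *For any extension of $c$, the controller (6), (8) solves Problem 1. It coincides with (5) until $q$ first leaves $\mathcal Q$. With $u=u_s$ in place of (8), items 1–3 hold and the closed loop is passive on its whole state space.*

*Proof.* Compliance is (E3). While $q\in\mathcal Q$, (E1) shows that $z\equiv0$ solves (6). By uniqueness, (8) then equals (5), which gives item 4.

Wherever $u=u_s$, and in particular on $\{\hat h\le0\}$, Property 2 gives

$$
\dot{\hat h}=k_h\beta\|\nabla_z\hat c\|^2+v^TFv-v^T\mu . \tag{9}
$$

Let $S=\max\{-\hat h,0\}$. If $\hat h\ge0$, then $\hat c\ge0$, and (E1) gives $h\ge\hat h\ge0$. So $(q,v)\notin\mathcal C$ implies $\hat h<0$, and (9) gives item 5.

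Now let $\mu=0$. By (9), $S$ is nonincreasing. Its sublevel sets are compact by (E2) and Property 1, so solutions exist for all future time. A solution that starts in $\mathcal C$ with $z=0$ has $S\equiv0$, which gives item 1.

Suppose that $S$ tends to $S_\infty>0$ along some solution. That solution stays in a compact subset of $\{\hat h<0\}$, where the closed loop is autonomous. By LaSalle's principle and (9), its limit set is invariant and satisfies $v=0$ and $\nabla_z\hat c=0$. On that set, (1) forces $u=g$, so $\nabla_q\hat c=0$. Since $k_h\hat c=-S_\infty<0$ there, this contradicts (E2). Hence $S\to0$.

For $t\ge\tau$, the value $S(t)$ is continuous in the push and the release time, and it decreases to zero. By Dini's theorem, the convergence is uniform on compact families. As $\eta\downarrow0$, the compact sets $\{S\le\eta\}$ decrease to $\{\hat h\ge0\}$, which projects into $\mathcal C$. This gives item 3.

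If $u=u_s$ everywhere, the same arguments apply and (9) holds everywhere. Then $k_h\max\hat c-\hat h$ is a global storage function. ∎

We can now state the main result.

**Theorem 4.** *Let (1) have Properties 1–3, and let $\mathcal Q=\{c\ge0\}$ be nonempty and compact, with $0$ a regular value of the smooth function $c$. For controllers of the form (4), the following are equivalent.*

*(a) Some controller of finite order satisfies items 1–3 of Problem 1.*

*(b) For every $u_{nom}$ and $\varepsilon$, some controller of finite order solves Problem 1.*

*(c) Some smooth, time-invariant controller of finite order satisfies items 1–3 and makes the closed loop passive on its whole state space.*

*(d) The history space $\mathcal H$ has finite homotopy dimension.*

*Proof.* Theorem 1 gives (a)⇒(d). Theorems 2 and 3 give (d)⇒(b) and (d)⇒(c). Each of (b) and (c) implies (a). ∎

Condition (d) involves only the pair $(\mathcal M,\mathcal Q)$, and it is often easy to check. Let $\widetilde{\mathcal M}$ be the universal cover and $\widetilde{\mathcal Q}$ the preimage of $\mathcal Q$. Let $\operatorname{top}(Z)$ be the largest $i$ with $H_i(Z)\ne0$.

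**Corollary 1.** *Under the assumptions of Theorem 4:*

*(i) if $\widetilde{\mathcal M}$ is contractible, then $\mathcal H\simeq\widetilde{\mathcal Q}$, and Problem 1 is solvable for every operating region;*

*(ii) if $\operatorname{top}(\widetilde{\mathcal Q})<\operatorname{top}(\widetilde{\mathcal M})$, then no controller of finite order satisfies items 1–3.*

*Proof.* By path lifting, $\mathcal H$ is also the homotopy fiber of $\widetilde{\mathcal Q}\hookrightarrow\widetilde{\mathcal M}$. This gives (i).

For (ii), suppose that $\mathcal H$ has finite homotopy dimension. The Serre spectral sequence has $E^2_{ij}=H_i(\widetilde{\mathcal M})\otimes H_j(\mathcal H)$ and converges to $H_*(\widetilde{\mathcal Q})$. No nonzero differential enters or leaves the nonzero term with both indices maximal. Hence $\operatorname{top}(\widetilde{\mathcal Q})=\operatorname{top}(\widetilde{\mathcal M})+\operatorname{top}(\mathcal H)$, contrary to the hypothesis. ∎

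## IV. Applications to Human-Robot Interaction

### A. A Closed-Form Law for Manipulators

Consider an arm with unlimited prismatic and revolute joints, so that $\mathcal M=\mathbb R^a\times\mathbb T^{n-a}$ and $D=T\mathcal M$. The constraint may be given in task space. No rank condition is imposed on the Jacobian beyond the regularity of $c$ on $\partial\mathcal Q$.

Take $z\in\mathbb R^n$, the proxy $p=q-z$, and $\mathcal X=\{c(p)>-2\delta\}$. Choose smooth scalar functions as follows.

- $\sigma$ is nondecreasing, equals the identity on $[-2\delta,\infty)$, and is constant on $(-\infty,-3\delta]$.
- $\omega$ is nonincreasing on $(-2\delta,\infty)$ and vanishes on $[-\delta,\infty)$. Both $\omega$ and $-\omega'$ tend to $\infty$ at $-2\delta$.
- $\lambda$ takes values in $[0,1]$, equals $1$ on $(-\infty,-\delta]$, and vanishes on $[0,\infty)$.

Write $\bar c=\sigma\circ c$ and $\nu(z)=z/\sqrt{1+\|z\|^2}$. Let $G$ be a bound and $L$ a Lipschitz constant for $\nabla\bar c$. Let $G_0>0$ be a lower bound for $\|\nabla c\|$ on $\{-2\delta\le c\le-\delta\}$. The controller is (8) with

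$$
\begin{aligned}
\hat c&=\bar c(q)-\omega(c(p))-\kappa\big(\sqrt{1+\|z\|^2}-1\big),\\
\dot z&=\lambda(c(p))\,v+\omega'(c(p))\nabla c(p)-\kappa\,\nu(z),\\
u_s&=g+k_h\big(\nabla\bar c(q)-\kappa\,\lambda(c(p))\,\nu(z)\big).
\end{aligned} \tag{10}
$$

**Theorem 5.** *If $\kappa>G\sqrt{1+L^2/G_0^2}$, then (8), (10) solves Problem 1 with order $n$, and $\|u_s-g\|\le k_h(G+\kappa)$ everywhere. If $n\ge2$ and $\mathbb R^n\setminus\widetilde{\mathcal Q}$ has a bounded component, then no controller of order less than $n$ satisfies items 1–3.*

*Proof.* Take $\Gamma=\lambda(c(p))I$ and $\beta=1$. Since $(1-\lambda)\omega'=0$, the general formulas reduce to (10), and the torque bound follows. Property (E1) and compactness of the superlevel sets follow directly from (10) and (3).

At a critical point of $\hat c$,

$$
\nabla\bar c(q)=\omega'(c(p))\nabla c(p)=\kappa\,\nu(z).
$$

Thus $\|\nu(z)\|\le G/\kappa$, which gives $L\|z\|<G_0$. If $\omega'(c(p))<0$, then $\nabla\bar c(q)^T\nabla c(p)<0$ and $-2\delta<c(p)<-\delta$. In that band $\nabla\bar c(p)=\nabla c(p)$, so

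$$
\nabla\bar c(q)^T\nabla c(p)\ge\|\nabla c(p)\|\,(G_0-L\|z\|)>0,
$$

a contradiction. Hence $\omega'(c(p))=0$, $z=0$, and $\nabla c(q)=0$. By (3), $\hat c=c(q)>0$. This proves (E2).

Where $c(p)\le-\delta$, we have $\dot p=-\omega'\nabla c(p)+\kappa\nu(z)$. So $c(p)$ increases whenever $|\omega'|G_0>\kappa$, and it stays bounded away from $-2\delta$. It follows that $\|\dot z\|\le\|v\|+\text{const}$, which proves (E3). Theorem 3 now applies.

Finally, the boundary of a bounded component of $\mathbb R^n\setminus\widetilde{\mathcal Q}$ is a cycle in $\widetilde{\mathcal Q}$ that winds once around a point of that component. By Corollary 1(i), $H_{n-1}(\mathcal H)\ne0$. Theorem 1 then gives $m\ge n$. ∎

The gain $\kappa$ does not depend on $k_h$. Reducing $k_h$ therefore fits the restoring torque into any positive margin above gravity compensation. This lowers the permitted speed but leaves $\mathcal Q$ unchanged.

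### B. Wheeled Robots, Teams, and Rigid Bodies

*Wheeled robots.* Unicycles and mobile manipulators with configuration space $\mathbb R^2\times\mathbb T^b$ fall under Corollary 1(i). Under Properties 1–3, they admit smooth, time-invariant, passive recovery to every operating region. By contrast, (5) leaves a unicycle at rest outside a disc whenever its heading is tangential.

*Teams.* Let $\mathcal M$ be the collision-free configuration space of $N$ point robots. In the plane, its universal cover is contractible [23]. A centralized passive controller can therefore recover to any operating region without collisions.

In three dimensions, $\mathcal M$ is simply connected and $\operatorname{top}(\mathcal M)=2(N-1)$, by the fibrations of [23]. For $N\ge3$, let $\mathcal Q$ be a compact tubular neighborhood of the rotations of one noncollinear formation. Then $\mathcal Q\simeq SO(3)$ and $\operatorname{top}(\mathcal Q)=3$. Corollary 1(ii) excludes every controller of finite order.

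*Rigid bodies.* For a rolling ball or a free-flying body, $\mathcal M=\mathbb R^a\times SO(3)$, and the answer depends on the region. If $\mathcal Q\to SO(3)$ is a smooth fiber bundle, as it is for any pure position constraint, then $\mathcal H$ is equivalent to the fiber. Problem 1 is then solvable.

If $\mathcal Q$ omits some attitude entirely, then $\widetilde{\mathcal Q}\to\widetilde{\mathcal M}\simeq S^3$ is null-homotopic. In that case $\mathcal H$ is equivalent to the product of $\widetilde{\mathcal Q}$ with the loop space of $S^3$. This loop space has homology in every even degree, so Problem 1 has no solution of finite order.

## V. Conclusion

For the systems and regions considered here, safe, compliant, and uniform recovery by a locally Lipschitz controller of finite order is possible exactly when the history space has finite homotopy dimension. Whenever it is possible, an extended energy-based barrier function achieves it passively, for holonomic and completely nonholonomic robots alike. For manipulators with unlimited joints, the extension is explicit and has bounded restoring torque. The general construction gives no torque bound and may use many more states than necessary. Torque limits in the general case, the minimal order, and experimental evaluation remain open.
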